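\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{definition}[theorem]{\sc Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\OC}{\mathrm{OC}}
\newcommand{\KG}{\mathrm{KG}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{The Knowledge Gradient with Stochastic Binary Feedback:\\ Logarithmically Many Decisions and the Exact Opportunity Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the knowledge gradient (KG) policy for finding the alternative most likely to succeed, given $M$ alternatives, $N$ binary measurements and a Bayesian logistic model. Wang, Wang and Powell proved that KG finds the best alternative in the limit if values within a fixed tolerance $\epsilon>0$ are treated as tied. We remove the need for a tolerance and determine the rate of convergence exactly. With $\epsilon=0$, the expected number of steps at which any alternative has a positive KG value is only $\Theta(\log N)$. All other measurements are chosen by the tie-breaking rule. Uniformly in $\epsilon\ge0$, the expected opportunity cost is $(C^{\U}+o(1))/N$, where $C^{\U}$ is explicit and equals the constant of random sampling. The Bayes-optimal policy has cost $(C^*+o(1))/N$, and the supremum of $C^{\U}/C^*$ is exactly $M$. Changing only the tie-breaking rule makes KG attain $C^*$. For every true parameter and every $\epsilon\ge0$, we also obtain an $O(1/N)$ mean squared error, asymptotic normality, and a probability of incorrect selection that decays faster than every power of $N$.
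\end{abstract}

\section{Introduction}

Many costly experiments return a single bit: a treatment works or fails, or a synthesis does or does not give the desired material. When only a limited number of trials can be run before one design must be chosen, it is natural to run the trial that most improves the expected quality of that choice. This is the knowledge gradient (KG) policy \cite{GM,FPD}.

Wang, Wang and Powell \cite{WWP} developed KG for binary outcomes with a logistic belief model and a Gaussian prior. Their asymptotic optimality theorem states that, for every true parameter, the posterior is consistent and KG identifies the best alternative in the limit. The theorem gives no rate and no comparison with the optimal policy for a finite budget. Their finite-time bound on the estimation error does not tend to zero with the budget. Moreover, the proof depends on treating KG values within a fixed $\epsilon>0$ of the maximum as tied. Once all values are below $\epsilon$, the policy samples uniformly and classical statistics applies. This argument does not cover the exact policy, $\epsilon=0$, or a tolerance that shrinks quickly with the budget.

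More is known for normal observations. There, Ryzhov \cite{Ryz} found the limiting sampling ratios of KG, and Li and Gao \cite{LG} gave finite-time bounds. Wang and Powell \cite{WP} gave a guarantee under a submodularity assumption. Binary observations behave differently, because one bit often cannot change the leading alternative, and then every KG value is zero. In a Beta--Bernoulli model of crowd labeling, Chen, Lin and Zhou \cite{CLZ} showed that deterministic tie-breaking can make KG inconsistent, and observed that randomized KG resembles uniform sampling. Related weaknesses are discussed in \cite{EFG}, and Goldberger and Rudi \cite{GR} recently pointed out that KG needs a fallback rule with binary evaluations. We know of no bound on how often the fallback is used under a correlated belief model, and of no rate for KG in the model of \cite{WWP}.

Our objective is also studied under the name of Bayesian simple regret. For Bernoulli arms without features, Komiyama, Ariu, Kato and Qin \cite{KAKQ} proved that the optimal rate is $1/N$, with upper and lower bounds a factor $4.8$ apart. Kato \cite{Kato} gives matching constants for arms without features. Both use two-stage policies unrelated to KG. Nguyen et al.\ \cite{NAGV} treat structured Gaussian models and leave the analysis of the logistic model open. Liu et al.\ \cite{Liu} obtain minimax rates, of order $N^{-1/2}$, for logistic bandits.

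Our contributions are as follows.
1. For an arbitrary prior on the success probabilities, we prove an inequality that limits the number of steps at which the KG values determine the measurement (Proposition \ref{count}). This is the main new tool.
2. In the logistic model this number is at most $N^{1/2+o(1)}$ with overwhelming probability, for every $\epsilon\ge0$ and every fallback rule (Theorem \ref{tail}). For the exact policy its mean is $\Theta(\log N)$ (Theorem \ref{loglaw}).
3. We find the exact first-order opportunity cost of KG, show that it exceeds the optimum by a factor of up to $M$, and give a tie-breaking rule that removes this factor (Theorem \ref{main}).
4. We extend the consistency and normality theorems of \cite{WWP} to all $\epsilon\ge0$, with finite-time bounds that tend to zero (Theorem \ref{fixed}).

Section \ref{sec:problem} describes the model. Section \ref{sec:background} computes the cost of random sampling and of the optimal policy. Section \ref{sec:KG} contains the results on KG. The longer proofs are in the appendices.

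\section{Problem formulation}\label{sec:problem}

The alternatives are $M\ge2$ distinct vectors $\x_1,\dots,\x_M$ that span $\mathbb{R}^d$ and satisfy $\|\x_k\|\le1$. Given a weight vector $\w$, each measurement of $\x_k$ is an independent Bernoulli variable with mean
$$\theta_k=\theta_k(\w)=\sigma(\w^T\x_k),\qquad \sigma(a)=\frac{1}{1+e^{-a}}.$$
The prior on $\w$ is $\mathcal{N}(\bm m,\bm\Sigma)$ with $\bm\Sigma$ positive definite, and $g$ is its density. As in the asymptotic analysis of \cite{WWP}, posteriors are exact.

At step $n=0,1,\dots$ a policy, possibly randomized, measures an alternative $\x^n$ and observes $y^{n+1}\in\{0,1\}$. Let $\F^n$ be the history before step $n$. We write $\Pp,\E$ for the joint law of $\w$ and the history, $\Pp_n,\E_n$ for conditioning on $\F^n$, and $\Pp_{\w},\E_{\w}$ for a fixed weight vector. Put $p_k^n=\E_n\theta_k$. After $N$ measurements we recommend a maximizer of $p_k^N$. The expected opportunity cost of a policy $\pi$ is
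$$\OC_N(\pi)=\E\big[\max_k\theta_k\big]-\E\big[\max_kp_k^N\big].$$
Minimizing it is the objective of \cite{WWP}. By the tower property, no other recommendation based on the same data has smaller expected loss.

For a pair $e=(i,j)$ with $i<j$, define
$$\z_e=\x_i-\x_j,\qquad f_e=\theta_i-\theta_j,\qquad D_e^n=\E_nf_e,\qquad q_e^n=\E_nf_e^2 .$$
Let $s_k=\sqrt{\theta_k(1-\theta_k)}$. The logistic function satisfies
\begin{equation}\label{elem}
\begin{gathered}
\min(\theta_k,1-\theta_k)\ge\tfrac12e^{-\|\w\|},\qquad s_k^2\ge\tfrac14e^{-\|\w\|},\\
\tfrac14e^{-\|\w\|}|\w^T\z_e|\le|f_e|\le\tfrac14|\w^T\z_e| .
\end{gathered}
\end{equation}

The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the alternatives, the prior and any fixed exponents, but never on the tolerance or the fallback defined below. A sequence is \emph{negligible} if, for every $a>0$, it is at most $KN^{-a}$ for all $N\ge1$.

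\section{Background: Optimal design for comparing two alternatives}\label{sec:background}

Call $\x_k$ a \emph{vertex} if it is a vertex of the convex hull of the alternatives. For every $\w$, some vertex is a best alternative. For a pair $e=(i,j)$ of vertices, let
$$\Gamma_e=\{\w:\ \w^T\x_i=\w^T\x_j>\w^T\x_l\text{ for every other vertex }\x_l\}.$$
This set is relatively open in the hyperplane $\z_e^\perp$, and it is nonempty exactly when $[\x_i,\x_j]$ is an edge of the hull.

Let $\bm I(\w)=M^{-1}\sum_ks_k^2\x_k\x_k^T$. With minima taken over all $\bm a\in\mathbb{R}^M$ such that $\sum_ka_k\x_k=\z_e$, define
\begin{equation}\label{V}
V_e^{\U}(\w)=M\min_{\bm a}\sum_k\frac{a_k^2}{s_k^2}=\z_e^T\bm I(\w)^{-1}\z_e,\qquad
V_e^*(\w)=\min_{\bm a}\Big(\sum_k\frac{|a_k|}{s_k}\Big)^2 .
\end{equation}
These are the classical asymptotic variances for estimating $\w^T\z_e$ under the uniform design and under Elfving's optimal design \cite{Elf}. Both are positive and continuous. By the Cauchy--Schwarz inequality and \eqref{elem},
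\begin{equation}\label{Vb}
V_e^*\le V_e^{\U}\le MV_e^*\le Ke^{\|\w\|}.
\end{equation}
For $\bullet\in\{\U,*\}$ define
\begin{equation}\label{C}
C^\bullet=\sum_{e=(i,j)}\frac1{2\|\z_e\|}\int_{\Gamma_e}s_i(\w)^2\,V_e^\bullet(\w)\,g(\w)\,\mathrm{d}\w\ \in(0,\infty).
\end{equation}
The sum is over pairs of vertices. The integral uses $(d-1)$-dimensional Lebesgue measure, which is the unit mass at $0$ when $d=1$.

The following policy estimates the design from a pilot sample. Its two-stage form follows \cite{KAKQ}.

\medskip
\noindent\textbf{Algorithm 1} (budget $N$, design $\bullet\in\{\U,*\}$).
\begin{enumerate}
\item Measure each alternative $n_0=\lceil N^{0.9}\rceil$ times. Let $\tilde\theta_k$ be the success frequencies and $\tilde s_k^2=\tilde\theta_k(1-\tilde\theta_k)$.
\item Let $e$ be the pair of vertices with the two largest values of $\tilde\theta_k$. Let $\bm a$ attain the minimum defining $V_e^\bullet$, with $\tilde s_k$ in place of $s_k$.
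\item Choose proportions $\lambda_k=1/M$ if $\bullet=\U$, and $\lambda_k\propto|a_k|/\tilde s_k$ if $\bullet=*$. Measure $\x_k$ a further $n_k=n_0+\lfloor\lambda_k(N-2Mn_0)\rfloor$ times.
\end{enumerate}
If $N<2Mn_0$, if some $\tilde s_k=0$, or if further measurements are requested, the policy samples uniformly.

\medskip
Let $\U$ also denote the policy that draws each measurement uniformly at random. The next proposition provides the two benchmarks for KG. It is proved in Appendix \ref{app:bench}.

\begin{proposition}\label{bench}
As $N\to\infty$, we have $N\,\OC_N(\U)\to C^{\U}$ and $N\inf_\pi\OC_N(\pi)\to C^*$, where the infimum is over all adaptive policies. Algorithm 1 with $\bullet=*$ attains the second limit.
\end{proposition}

\section{Knowledge Gradient Policy with an Arbitrary Tolerance}\label{sec:KG}

The KG value of $\x_k$ at step $n$ is
$$\nu_k^n=\E_n\big[\max_jp_j^{n+1}\,\big|\,\x^n=\x_k\big]-\max_jp_j^n\ \ge0 .$$

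\begin{definition}
Fix $\epsilon\ge0$ and a policy $\psi$, called the fallback. Step $n$ is \emph{active} if $\max_k\nu_k^n>\epsilon$, and \emph{idle} otherwise. At an active step, the policy $\KG_{\epsilon,\psi}$ chooses uniformly from $\{k:\nu_k^n\ge\max_l\nu_l^n-\epsilon\}$. At an idle step it takes the next measurement requested by $\psi$, which sees only the outcomes of idle steps. The posterior uses all outcomes. We write $A_N$ for the number of active steps among the first $N$.
\end{definition}

At an idle step all KG values lie in $[0,\epsilon]$, so $\psi$ only breaks ties. The policy analyzed in \cite{WWP} is $\KG_{\epsilon,\U}$ with $\epsilon>0$ fixed, and the exact policy is $\KG_{0,\U}$.

For $\epsilon>0$, an active step raises $\max_kp_k^n$ by at least $\epsilon/M$ in expectation, so $\E A_N\le M/\epsilon$ for every prior. For $\epsilon=0$, even consistency can fail under a general prior. To see this, let $\theta_1=1/2$, and let $\theta_2\in\{0,3/4\}$ and $\theta_3\in\{1/4,3/4\}$ be independent, equal to $3/4$ with probabilities $1/2$ and $1/10$ respectively. As long as only failures of alternative 2 have been seen, $\nu_2^n>0=\nu_1^n=\nu_3^n$. With probability $1/20$ we have $\theta_2=0$ and $\theta_3=3/4$. Then every step is active, and the best alternative is never measured or recommended. We must therefore identify what prevents such behavior in the logistic model.

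\subsection{Counting active steps under a general prior}

In this subsection $(\theta_1,\dots,\theta_M)$ may have any prior on $[0,1]^M$. For a bounded function $f$ of these probabilities, measuring $\x_l$ changes $\E_nf$ by
\begin{equation}\label{update}
\Delta=\frac{\Cov_n(f,\theta_l)}{p_l^n}\ \text{ after a success},\qquad
\Delta=-\frac{\Cov_n(f,\theta_l)}{1-p_l^n}\ \text{ after a failure}.
\end{equation}
In particular, the positive and negative parts of $\Delta$ both have conditional mean $|\Cov_n(f,\theta_l)|$.

A positive KG value means that some outcome changes the leader. The next lemma shows that, at a maximizer of the KG value, the change is large. The reason is that the maximizer is at least as valuable as measuring either of the two alternatives that exchange places.

\begin{lemma}[Large crossings]\label{jump}
Suppose $\nu_k^n=\max_l\nu_l^n>0$. Then there are a pair $e$ and a possible outcome of measuring $\x_k$ for which
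$$D_e^nD_e^{n+1}\le0\qquad\text{and}\qquad|D_e^{n+1}-D_e^n|\ge q_e^n/3 .$$
\end{lemma}

\begin{proof}
Let $i$ maximize $p_i^n$. Since $p_i^n$ is a martingale, for every $l$ we have
$$\nu_l^n=\E_n\big[\max_jp_j^{n+1}-p_i^{n+1}\,\big|\,\x^n=\x_l\big].$$
Hence some outcome of $\x_k$ and some $j\ne i$ give $p_j^{n+1}-p_i^{n+1}\ge\nu_k^n$. Put $f=\theta_i-\theta_j$ and $D=\E_nf\in[0,1]$. This outcome takes the posterior mean of $f$ below zero, by a jump of size $s\ge D+\nu_k^n$.

For any $l$, with $\Delta$ as in \eqref{update},
$$\nu_k^n\ge\nu_l^n\ge\E_n(-D-\Delta)_+\ge|\Cov_n(f,\theta_l)|-D .$$
Thus $s\ge|\Cov_n(f,\theta_l)|$ for every $l$. It follows that
$$\Var_nf=\Cov_n(f,\theta_i)-\Cov_n(f,\theta_j)\le2s,$$
and so $\E_nf^2\le D+2s\le3s$. The claim does not depend on the order of $i$ and $j$.
\end{proof}

Given $\kappa,\delta,S>0$, call step $t$ \emph{regular} if
\begin{itemize}
\item[(R$_1$)] $\kappa\le p_k^t\le1-\kappa$ for all $k$;
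\item[(R$_2$)] $q_e^t\ge\delta$ for all pairs $e$;
\item[(R$_3$)] no outcome of any measurement changes any $D_e^t$ by more than $S$.
\end{itemize}
Condition (R$_3$) always holds with $S=2$.

\begin{proposition}[Number of active steps]\label{count}
Consider $\KG_{\epsilon,\psi}$ for any prior, any $\epsilon\ge0$ and any $\psi$. For every stopping time $\tau$, on $\{\tau<\infty\}$,
$$\E_\tau\big[\#\{t\ge\tau:\ t\text{ is active and regular}\}\big]\le B:=\frac{60M^3\log(1+S/\delta)}{\kappa\sqrt\delta}.$$
For every integer $r\ge1$, the probability that at least $r\lceil2B\rceil$ steps are active and regular is at most $2^{-r}$.
\end{proposition}

The proof is in Appendix \ref{app:count}. It combines Lemma \ref{jump} with two classical devices: convex test functions that detect visits of a martingale to zero, as in Tanaka's formula, and the restart argument of Khas'minskii \cite{Kha}.

\subsection{Finite-time analysis for the logistic model}

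We now return to the model of Section \ref{sec:problem}. Here $\delta$ can be taken of order $1/N$, so the bound $B$ is of order $\sqrt N$ up to a logarithm.

\begin{lemma}\label{reg}
Under any policy, if $\E_te^{\|\w\|}\le\ell$, then for all $k$ and $e$,
$$\frac1{2\ell}\le p_k^t\le1-\frac1{2\ell},\qquad q_e^t\ge\frac{c}{\ell^2(t+1)} .$$
\end{lemma}

\begin{proof}
The first claim follows from \eqref{elem} and Jensen's inequality.

The Hessian of the negative log posterior has norm at most $H=\|\bm\Sigma^{-1}\|+t/4$. Let $h$ be the conditional posterior density on a line parallel to $\z_e$, and let $u_0$ be its mode. Then $h(u)\ge h(u_0)e^{-H(u-u_0)^2/2}$, and integrating gives $h(u_0)\le\sqrt H/2$. Therefore
$$\Pp_t\Big(|\w^T\z_e|\le\frac{\|\z_e\|}{4\sqrt H}\Big)\le\frac14 .$$
Also $\Pp_t(e^{\|\w\|}>2\ell)\le1/2$. By \eqref{elem}, we have $|f_e|\ge\|\z_e\|/(32\ell\sqrt H)$ with posterior probability at least $1/4$.
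\end{proof}

\begin{theorem}\label{tail}
For all $\eta,a>0$ there is a constant $K$ such that, for every $\epsilon\ge0$, every fallback $\psi$ and every $N\ge1$, the policy $\KG_{\epsilon,\psi}$ satisfies
$$\Pp\big(A_N\ge N^{1/2+\eta}\big)\le KN^{-a}.$$
\end{theorem}

\begin{proof}
Let $\ell=N^{\eta/4}$. For every $p\ge1$, Doob's inequality gives
$$\Pp\big(\sup_t\E_te^{\|\w\|}>\ell\big)\le\ell^{-p}\,\E e^{p\|\w\|},$$
so this probability is negligible. Outside this event, Lemma \ref{reg} makes every step $t<N$ regular with $\kappa=1/(2\ell)$, $\delta=c/(\ell^2N)$ and $S=2$. For these values $B\le K\ell^2\sqrt N\log(2N)$. Take $r=\lceil N^{\eta/4}\rceil$ in Proposition \ref{count}. Then $2^{-r}$ is negligible, and $r\lceil2B\rceil\le N^{1/2+\eta}$ for large $N$.
\end{proof}

\subsection{Opportunity cost and asymptotic optimality}

Theorem \ref{tail} lets us compare KG with its own fallback.

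\begin{proposition}\label{compare}
Fix $\eta\in(0,1/2)$ and let $h=\lceil N^{1/2+\eta}\rceil$. There is a negligible sequence $\omega_N$ such that, for all $\epsilon\ge0$ and all $\psi$,
$$\OC_N(\KG_{\epsilon,\psi})\le\OC_{N-h}(\psi)+\omega_N,\qquad
\OC_N(\KG_{\epsilon,\U})\ge\OC_{N+2Mh}(\U)-\omega_N .$$
\end{proposition}

\begin{proof}
Given $\w$, generate in advance a complete run of $\psi$ for the idle steps. Independently, generate a list of outcomes of each alternative for the active steps. On $\{A_N\le h\}$, the history of KG contains the first $N-h$ steps of $\psi$, so we may use the recommendation that $\psi$ makes at that time. Losses are at most $1$. This rule therefore has expected loss at most $\OC_{N-h}(\psi)+\Pp(A_N>h)$, and the Bayes recommendation is no worse.

Conversely, suppose we are given $N+2Mh$ uniform measurements. Simulate $\KG_{\epsilon,\U}$, using the first $N$ as the run of the fallback and the last $2Mh$ to begin the lists for active steps. The simulation can be completed unless $A_N>h$ or some list has fewer than $h$ entries. By Hoeffding's inequality, the latter event has probability at most $Me^{-h/M}$. Theorem \ref{tail} now gives both claims.
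\end{proof}

Let $\psi_N^*$ be Algorithm 1 with $\bullet=*$ and budget $N-\lceil N^{2/3}\rceil$. It requires solving one linear program.

\begin{theorem}[Exact opportunity cost]\label{main}
As $N\to\infty$, uniformly in $\epsilon\ge0$,
$$N\,\OC_N(\KG_{\epsilon,\U})\to C^{\U},\qquad
N\,\OC_N(\KG_{\epsilon,\psi_N^*})\to C^*,\qquad
\frac{\OC_N(\KG_{\epsilon,\psi_N^*})}{\inf_\pi\OC_N(\pi)}\to1 .$$
Moreover $1\le C^{\U}/C^*\le M$. This ratio equals $M/2$ for orthonormal alternatives, and its supremum over sets of $M$ alternatives is $M$.
\end{theorem}

\begin{proof}
The limits follow from Proposition \ref{bench} and Proposition \ref{compare} with $\eta=1/6$. The bounds on the ratio follow from \eqref{Vb}.

For orthonormal alternatives, $\z_e=\x_i-\x_j$ is the only representation in \eqref{V}. On $\Gamma_e$ we have $s_i=s_j$, so $V_e^{\U}=2M/s_i^2$ and $V_e^*=4/s_i^2$.

For $d=1$ there are two vertices and $\Gamma_e=\{0\}$, where every $s_k=1/2$. Then \eqref{V} gives $C^{\U}/C^*=M\max_kx_k^2/\sum_kx_k^2$. This tends to $M$ when $x_1=1$ and the other alternatives approach $0$.
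\end{proof}

We next determine the mean number of active steps, and show that the exponent $1/2$ in Theorem \ref{tail} cannot be lowered. The proof is in Appendix \ref{app:log}.

\begin{theorem}[Logarithmically many decisions]\label{loglaw}
Under $\KG_{\epsilon,\U}$ we have $\E A_N\le K\log N$ for all $\epsilon\ge0$ and $N\ge2$. For $\epsilon=0$ and all sufficiently large $N$,
$$c\log N\le\E A_N\le K\log N\qquad\text{and}\qquad\Pp\big(A_N\ge c\sqrt N\big)\ge c/N .$$
\end{theorem}

The results so far average over the prior. The last theorem holds for each true parameter, as do the asymptotic theorems of \cite{WWP}. Let $\w^n$ be the posterior mode after $n$ measurements. The proof is in Appendix \ref{app:fixed}.

\begin{theorem}[Every true parameter]\label{fixed}
Fix $\w^*\in\mathbb{R}^d$ and run $\KG_{\epsilon,\U}$ with any $\epsilon\ge0$. The following hold under $\Pp_{\w^*}$, with constants that may depend on $\w^*$ but not on $\epsilon$.
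\begin{itemize}
\item[(a)] The probability that the recommendation after $n$ measurements is not a best alternative is negligible. Almost surely, the posterior is consistent and $p_k^n\to\theta_k(\w^*)$ for all $k$.
\item[(b)] If the best alternative is unique, then almost surely all KG values are exactly zero from some step onward.
\item[(c)] $\E_{\w^*}\|\w^n-\w^*\|^2\le K/n$ for all $n\ge1$.
\item[(d)] $\sqrt n(\w^n-\w^*)$ converges in distribution to $\mathcal{N}(\bm0,\bm I(\w^*)^{-1})$. The maximum likelihood estimator is strongly consistent and has the same limit law.
\end{itemize}
\end{theorem}

\section{Conclusion}

With binary feedback and a logistic belief model, the KG values direct only logarithmically many of the $N$ measurements on average. The exact policy with uniform tie-breaking is consistent and has the optimal order $1/N$ of opportunity cost, but its constant is that of random sampling. Breaking ties by an optimal design recovers the constant of the Bayes-optimal policy.

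The comparison with random sampling concerns a fixed problem and a growing budget, so it is compatible with the advantage of KG at small budgets reported in \cite{WWP}. We have not treated approximate posteriors or contextual problems. Proposition \ref{count} holds for every link function, while the theorems use the logistic bounds \eqref{elem}.

\begin{thebibliography}{99}
\bibitem{CLZ} X. Chen, Q. Lin and D. Zhou. Statistical decision making for optimal budget allocation in crowd labeling. \emph{J. Mach. Learn. Res.}, 16, 2015.
\bibitem{EFG} J. Edwards, P. Fearnhead and K. Glazebrook. On the identification and mitigation of weaknesses in the knowledge gradient policy for multi-armed bandits. arXiv:1607.05970, 2016.
\bibitem{Elf} G. Elfving. Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.}, 23, 1952.
\bibitem{FPD} P. Frazier, W. Powell and S. Dayanik. A knowledge-gradient policy for sequential information collection. \emph{SIAM J. Control Optim.}, 47:2410--2439, 2008.
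\bibitem{GR} M. Goldberger and N. Rudi. Selecting the best few with human evaluators: Adaptively combining ratings and pairwise comparisons. arXiv:2610.26380, 2026.
\bibitem{GM} S. Gupta and K. Miescke. Bayesian look ahead one-stage sampling allocations for selection of the best population. \emph{J. Statist. Plann. Inference}, 54, 1996.
\bibitem{HH} P. Hall and C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{Kato} M. Kato. Minimax and Bayes optimal best-arm identification. arXiv:2506.24007, 2025.
\bibitem{Kha} R. Khas'minskii. On positive solutions of the equation $\mathfrak{A}u+Vu=0$. \emph{Theory Probab. Appl.}, 4, 1959.
\bibitem{KAKQ} J. Komiyama, K. Ariu, M. Kato and C. Qin. Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885, 2021.
\bibitem{LG} Y. Li and S. Gao. On the finite-time performance of the knowledge gradient algorithm. arXiv:2206.06847, 2022.
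\bibitem{Liu} S. Liu, A. Bakhtiari, A. Ayoub, B. Hao and C. Szepesv\'ari. Learning what to recommend: Minimax optimal simple regret in logistic bandits. arXiv:2601.21167, 2026.
\bibitem{NAGV} N. Nguyen, I. Aouali, A. Gy\"orgy and C. Vernade. Prior-dependent allocations for Bayesian fixed-budget best-arm identification in structured bandits. arXiv:2402.05878, 2024.
\bibitem{Ryz} I. Ryzhov. On the convergence rates of expected improvement methods. \emph{Oper. Res.}, 64, 2016.
\bibitem{WP} Y. Wang and W. Powell. Finite-time analysis for the knowledge-gradient policy. arXiv:1606.04624, 2016.
\bibitem{WWP} Y. Wang, C. Wang and W. Powell. Optimal learning for sequential decision making for expensive cost functions with stochastic binary feedbacks. arXiv:1709.05216, 2017.
\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{bench}}\label{app:bench}

We treat both designs together and write $V_e$ and $C$ for $V_e^\bullet$ and $C^\bullet$.

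\subsection{Lower bound}

If $\bullet=*$, fix an arbitrary policy for each $N$. If $\bullet=\U$, use uniform sampling. As in \cite{KAKQ}, we pair parameters on opposite sides of a tie.

Put $I_k=s_k(\w)^2(\uu^T\x_k)^2$. Let $J(\w,\uu)$ be $\max_kI_k$ if $\bullet=*$, and $M^{-1}\sum_kI_k$ if $\bullet=\U$. Then
\begin{equation}\label{dual}
\min\{J(\w,\uu):\ \uu^T\z_e=1\}=1/V_e(\w).
\end{equation}
For $\bullet=\U$ this is the Cauchy--Schwarz inequality. For $\bullet=*$ it follows from linear programming duality, which gives $\sqrt{V_e^*}=\max\{\uu^T\z_e:\ s_k|\uu^T\x_k|\le1\text{ for all }k\}$.

\paragraph{A two-point bound.}
Fix $\w\in\Gamma_e$, $t>0$ and $\uu$ with $\uu^T\z_e=1$. Let $\w_\pm=\w\pm t\uu/\sqrt N$, and let $P_\pm$ be the corresponding laws of the history. With $\Phi$ the standard normal distribution function, we claim that
\begin{equation}\label{overlap}
\liminf_N\int\min(\mathrm{d}P_+,\mathrm{d}P_-)\ge2\Phi\big(-t\sqrt{J(\w,\uu)}\big).
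\end{equation}

The policy cancels in the likelihood ratio. A measurement of $\x_k$ adds a term of size $O(N^{-1/2})$ to $\log(\mathrm{d}P_+/\mathrm{d}P_-)$. By Taylor expansion, under $P_+$ this term has conditional mean $2t^2I_k/N+O(N^{-3/2})$ and conditional second moment $4t^2I_k/N+O(N^{-3/2})$.

If $\bullet=\U$, averaging over $k$ replaces $I_k$ by $J$. If $\bullet=*$, we complete the conditional variance, a standard device in martingale limit theory. Attach to each measurement of $\x_k$ an independent observation, ignored by the policy, with law $\mathcal{N}(\pm t\sqrt{(J-I_k)/N},1)$ under $\w_\pm$. This can only decrease the integral in \eqref{overlap}, and it again replaces $I_k$ by $J$.

In both cases each increment has conditional characteristic function
$$1+(2\mathrm{i}\zeta-2\zeta^2)t^2J/N+O(N^{-3/2})$$
at a fixed $\zeta$, uniformly in the past. By successive conditioning, the log likelihood ratio $\Xi$ converges under $P_+$ to $\mathcal{N}(2t^2J,4t^2J)$. Hence $\E_+\min(1,e^{-\Xi})\to2\Phi(-t\sqrt J)$, which proves \eqref{overlap}.

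\paragraph{The loss at the two points.}
Let $L(\w,k)=\max_l\theta_l(\w)-\theta_k(\w)$, and let $r_N(\w)$ be the expected loss of the recommendation under $\Pp_{\w}$. At $\w\in\Gamma_e$ the best alternatives are exactly those on the segment $[\x_i,\x_j]$. For $\x_k=\rho\x_i+(1-\rho)\x_j$ on this segment,
$$\sqrt NL(\w_+,k)\ge(1-\rho)s_i^2t-o(1),\qquad\sqrt NL(\w_-,k)\ge\rho s_i^2t-o(1).$$
For every other $k$ the loss stays bounded away from zero. So the two losses sum to at least $(s_i^2t-o(1))/\sqrt N$ for every $k$, and \eqref{overlap} gives
\begin{equation}\label{twopoint}
\liminf_N\sqrt N\big(r_N(\w_+)+r_N(\w_-)\big)\ge2s_i^2\,t\,\Phi(-t\sqrt J).
\end{equation}

\paragraph{Integration.}
Fix $\eta>0$. By \eqref{dual} and continuity, each $\Gamma_e$ is a countable disjoint union of Borel sets, on each of which a single $\uu$ with $\uu^T\z_e=1$ satisfies $J(\w,\uu)\le(1+\eta)/V_e(\w)$. The sets $\Gamma_e$ are disjoint. By inner regularity, we can choose finitely many disjoint compact subsets $Q$ of these pieces that carry all but $\eta$ of \eqref{C}. Let $\uu_Q$ be the associated vectors.

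For fixed $T$ and large $N$, the sets $\{\w+t\uu_Q/\sqrt N:\ \w\in Q,\ |t|\le T\}$ are disjoint. The parametrization by $(\w,t)$ has Jacobian $1/(\|\z_e\|\sqrt N)$. Since $\OC_N=\int r_Ng$ and $g$ is continuous, Fatou's lemma and \eqref{twopoint} give
$$\liminf_NN\,\OC_N\ge\sum_Q\frac1{\|\z_e\|}\int_Qs_i^2\,g\int_0^T2t\,\Phi\Big(-t\sqrt{J(\w,\uu_Q)}\Big)\,\mathrm{d}t\,\mathrm{d}\w .$$
As $T\to\infty$, the inner integral increases to $1/(2J)$. The lower limit is therefore at least $(C-\eta)/(1+\eta)$. Let $\eta\to0$.

\subsection{Upper bound}

Run Algorithm 1, and let $\bar\theta_k$ be the success frequencies in its second stage. For the selected pair $e=(i,j)$, define
$$Y=\sum_ka_k\Big(\sigma^{-1}(\tilde\theta_k)+\frac{\bar\theta_k-\tilde\theta_k}{\tilde s_k^2}\Big).$$
It suffices to bound the loss of the rule that recommends $\x_i$ if $Y>0$ and $\x_j$ otherwise. We say that the test \emph{errs} if it picks the worse of the two.

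Put $R=(\log N)^{2/3}$ and $b=N^{-0.4}$. Let $G$ be the event that $\|\w\|\le R$ and $\max_k|\tilde\theta_k-\theta_k|\le b$. By the Gaussian tail bound and Hoeffding's inequality, $\Pp(G^c)$ is negligible. All estimates below are uniform on $G$, for large $N$.

\paragraph{The error of the test.}
Since $e^R=N^{o(1)}$, \eqref{elem} gives $\tilde s_k/s_k\to1$. For either design,
$$\sum_{k:\,a_k\ne0}\frac{a_k^2}{\lambda_k\tilde s_k^2}=(1+o(1))V_e(\w),$$
because the left side is $V_e$ computed with $\tilde s_k$. In particular $|a_k|\le N^{o(1)}$. Also $n_k\ge(1-o(1))\lambda_kN$.

Condition on $\w$ and the first stage. We have $\sum_ka_k\sigma^{-1}(\theta_k)=\w^T\z_e$. A second-order expansion of $\sigma^{-1}$ shows that the mean of $Y$ is
$$\w^T\z_e+O\big(b^2N^{o(1)}\big)=\w^T\z_e+o(N^{-1/2}).$$
Its variance is $\sum_ka_k^2s_k^2/(n_k\tilde s_k^4)\le(1+o(1))V_e(\w)/N$.

Up to a constant, $Y$ is a sum of independent terms, one per second-stage measurement, with ranges $|a_k|/(n_k\tilde s_k^2)$. Each range is at most $1/(s_k\sqrt{n_0})=o(1)$ times the standard deviation of $Y$. By the Berry--Esseen theorem, the standardized $Y$ is therefore within $o(1)$ of the standard normal law in Kolmogorov distance. The squared ranges sum to at most $Ke^{2\|\w\|}/N$. Writing $t=\sqrt N\,\w^T\z_e$, Hoeffding's inequality bounds the conditional probability of error by
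\begin{equation}\label{dom}
\exp\big(-ct^2e^{-2\|\w\|}\big)\le Ke^{4\|\w\|}t^{-4}\qquad\text{for }|t|\ge1 .
\end{equation}
By the first expression in \eqref{dom}, the probability that $G$ holds, $|f_e|>2b$ and the test errs is negligible. We discard this event together with $G^c$.

\paragraph{Reduction to two vertices.}
Suppose the loss is positive. Then either no best vertex was selected, or one was selected and the test erred with $|f_e|\le2b$. In both cases the two selected vertices have success probabilities within $2b$ of the maximum, and the loss is at most $2b$.

Three distinct vertices are never collinear. If three vertices are within $2b$ of the maximum and $\|\w\|\le R$, then by \eqref{elem} two linearly independent forms $\w^T\z_e$ and $\w^T\z_{e'}$ are both at most $8be^R$ in absolute value. This has prior probability at most $Kb^2e^{2R}$, and so contributes at most $Kb^3e^{2R}=o(1/N)$ to the cost. Otherwise the selected vertices are the two best. Let $\Omega_e$ be the set of $\w$ for which $e$ consists of the two best vertices. We have shown that
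$$N\,\OC_N\le o(1)+\sum_eN\int_{\Omega_e}|f_e|\;\Pp_{\w}(G,\ e\text{ is selected, the test errs})\;g(\w)\,\mathrm{d}\w .$$

\paragraph{Integration.}
Substitute $\w=\w_0+t\z_e/(\|\z_e\|^2\sqrt N)$ with $\w_0\in\z_e^\perp$. The Jacobian is $1/(\|\z_e\|\sqrt N)$. By \eqref{elem}, \eqref{dom} and $\|\w\|\ge\|\w_0\|$, the resulting integrand is at most $K\min(1,|t|^{-3})e^{-c\|\w_0\|^2}$, which is integrable.

Fix $\w_0$ and $t\ne0$. Then $\sqrt N|f_e|\to s_i(\w_0)^2|t|$, and the error probability has upper limit at most $\Phi(-|t|/\sqrt{V_e(\w_0)})$. The set of $\w_0$ at which a third vertex ties with $\x_i$ and $\x_j$ is null. Outside it, $\w\in\Omega_e$ for infinitely many $N$ only if $\w_0\in\Gamma_e$. Since $\int_{\mathbb{R}}|t|\Phi(-|t|/\sqrt V)\,\mathrm{d}t=V/2$, the reverse Fatou lemma gives $\limsup_NN\,\OC_N\le C$ for Algorithm 1.

Finally, let $N_1=N-\lceil N^{2/3}\rceil$. Algorithm 1 with $\bullet=\U$ and budget $N_1$ needs at most $N_1/M$ outcomes of each alternative to compute $Y$. Except with negligible probability, $N$ uniform measurements supply them. Hence $\limsup_NN\,\OC_N(\U)\le C^{\U}$. \qed

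\section{Proof of Proposition \ref{count}}\label{app:count}

At each active and regular step $t$, choose a maximizer of the KG value and a pair $e$ as in Lemma \ref{jump}, by a fixed rule. Give the step the label $(e,v)$, where $v\in\{\delta,2\delta,4\delta,\dots\}$ satisfies $v\le q_e^t<2v$. The label is $\F^t$-measurable.

Fix a label $(e,v)$ and put $L=\log(1+S/\delta)$. Define an even convex function $\varphi$ by
$$\varphi(0)=\varphi'(0)=0,\qquad\varphi''(u)=\frac{\bm1\{|u|\le S\}}{v+|u|}.$$
Then $0\le\varphi(u)\le L|u|$. Write $D^t=D_e^t$. Since $D^t$ is a martingale,
$$\gamma_t:=\E_t\varphi(D^{t+1})-\varphi(D^t)=\E_t\big[\varphi(D^{t+1})-\varphi(D^t)-\varphi'(D^t)(D^{t+1}-D^t)\big].$$
The bracket is nonnegative at every step, by convexity.

Suppose step $t$ has label $(e,v)$. With conditional probability at least $\kappa/M$, the chosen maximizer is measured and the outcome in Lemma \ref{jump} occurs. The interval between $D^t$ and $D^{t+1}$ then contains $0$ and has length $s\in[v/3,S]$. On this interval $\varphi''\ge1/(v+s)$, so the bracket is at least $s^2/(2(v+s))\ge v/24$. Thus
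$$\gamma_t\ge\frac{\kappa v}{24M}\qquad\text{at every step with label }(e,v).$$

Let $\rho$ be the first step $t\ge\tau$ with this label. Jensen's inequality gives $\varphi(D^t)\le\E_t\varphi(f_e)$ for all $t$. By telescoping and monotone convergence, on $\{\rho<\infty\}$,
$$\E_\rho\sum_{t\ge\rho}\gamma_t\le\E_\rho\varphi(f_e)\le L\sqrt{q_e^\rho}\le L\sqrt{2v}.$$
So, given $\F^\tau$, the expected number of steps $t\ge\tau$ with this label is at most $24\sqrt2\,ML/(\kappa\sqrt v)$. There are fewer than $M^2/2$ pairs, and $\sum_vv^{-1/2}=(2+\sqrt2)\delta^{-1/2}$. Since $12\sqrt2(2+\sqrt2)<60$, summing over labels proves the first claim.

By Markov's inequality, from any stopping time onward there are $\lceil2B\rceil$ or more active and regular steps with conditional probability at most $1/2$. Restarting just after each group of $\lceil2B\rceil$ such steps proves the second claim. \qed

\section{Proof of Theorem \ref{loglaw}}\label{app:log}

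Throughout this appendix the policy is $\KG_{\epsilon,\U}$.

\subsection{The posterior between steps $n$ and $2n$}

Given $\w$, generate an infinite list of outcomes for each alternative, and let its successive measurements read from that list. Fix $n\ge1$. Let $\hat\theta_k$ be the mean of the first $n'=\lceil n/(4M)\rceil$ entries of list $k$, and let $\hat f_e=\hat\theta_i-\hat\theta_j$. Let $G_n\in\F^n$ be the event that every alternative is measured at least $n'$ times in the first $n$ steps. On $G_n$, all $\hat\theta_k$ are known at step $n$.

If $A_n\le n/2$, then the first $\lceil n/2\rceil$ uniform draws of the fallback have been used. Theorem \ref{tail} and Hoeffding's inequality therefore show that $\Pp(G_n^c)$ is negligible.

Define
$$Z=\sqrt n\max_k|\hat\theta_k-\theta_k|,\qquad W=(1+Z)^2e^{\|\w\|},\qquad\Lambda_t=\E_tW\ge1 .$$
By Hoeffding's inequality, each moment of $Z$ given $\w$ is bounded uniformly in $n$ and $\w$. Hence $\E W^p\le K$ for each fixed $p$.

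\begin{lemma}\label{block}
Suppose $G_n$ holds, $n\le t<2n$ and $\Lambda_t\le\ell$. Then $\E_t(\theta_k-\hat\theta_k)^2\le\ell/n$ and $\nu_k^t\le M\ell/n$ for all $k$. Moreover, step $t$ is regular with
$$\kappa=\frac1{2\ell},\qquad\delta=\frac{c}{\ell^2n},\qquad S=\frac{4\ell^2}n .$$
\end{lemma}

\begin{proof}
The first bound follows from $Z^2\le W$. It gives $\Var_t\theta_k\le\ell/n$, and hence $|\Cov_t(\theta_j,\theta_k)|\le\ell/n$ for all $j,k$. The increase of $\max_jp_j^t$ is at most $\sum_j(p_j^{t+1}-p_j^t)_+$, so \eqref{update} gives $\nu_k^t\le M\ell/n$. Lemma \ref{reg} gives (R$_1$) and (R$_2$). Then \eqref{update} bounds every change of $D_e^t$ by $(2\ell/n)/\kappa=S$.
\end{proof}

\begin{lemma}\label{ball}
For each fixed $p\ge1$, every pair $e$ and all $b\ge1$,
$$\E\big[W^p\,\bm1\{\sqrt n|\hat f_e|\le b\}\big]\le Kb/\sqrt n .$$
\end{lemma}

\begin{proof}
On the stated event, $\sqrt n|f_e|\le b+2Z$, so \eqref{elem} gives $\sqrt n|\w^T\z_e|\le8bW$. Since $W\ge1$, the indicator is at most $W^2\min\{1,64b^2/(n(\w^T\z_e)^2)\}$. Conditioning on $\w$ bounds the expectation by
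$$K\int e^{(p+2)\|\w\|}g(\w)\min\Big\{1,\frac{64b^2}{n(\w^T\z_e)^2}\Big\}\,\mathrm{d}\w .$$
Use $e^{(p+2)\|\w\|}g(\w)\le Ke^{-c\|\w\|^2}$ and integrate first in the direction of $\z_e$. The result is at most $Kb/\sqrt n$.
\end{proof}

\subsection{Upper bound}

Let $X=A_{2n}-A_n\le n$. For $\ell\in\{2,4,8,\dots\}$, let $X_\ell$ count the active steps $t\in[n,2n)$ for which $G_n$ holds and $\ell/2\le\Lambda_t<\ell$. Then $X\bm1_{G_n}=\sum_\ell X_\ell$. Let $\tau$ be the first step counted by $X_\ell$. By Lemma \ref{block} and Proposition \ref{count},
$$\E_\tau X_\ell\le K\ell^3\sqrt n\qquad\text{on }\{\tau<\infty\}.$$

Step $\tau$ is active, so Lemma \ref{jump} and (R$_3$) give a pair $e$ with $|D_e^\tau|\le4\ell^2/n$. Also $|D_e^\tau-\hat f_e|\le2\sqrt{\ell/n}$ by Lemma \ref{block}. Thus $\{\tau<\infty\}$ is covered by the $\F^\tau$-measurable events
$$E_e=\{\tau<\infty,\ \sqrt n|\hat f_e|\le6\ell^2\}.$$
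On $E_e$ we have $(\ell/2)^7\le\Lambda_\tau^7\le\E_\tau W^7$. By Lemma \ref{ball},
$$\Pp(\tau<\infty)\le(2/\ell)^7\sum_e\E\big[W^7\bm1_{E_e}\big]\le K\ell^{-5}/\sqrt n .$$
Multiplying the two estimates, and then summing over $\ell$ and adding the negligible contribution of $G_n^c$, we obtain
\begin{equation}\label{blocks}
\E X_\ell\le K\ell^{-2},\qquad\E X\le K,\qquad\Pp(X>0)\le K/\sqrt n .
\end{equation}
Summing over $n=1,2,4,\dots$ gives $\E A_N\le K\log N$.

\subsection{Lower bounds}

Let $\epsilon=0$, so that all KG values vanish at idle steps. The difference $\OC_n-\OC_{2n}$ is the expected sum of the KG values of the alternatives measured at steps $n,\dots,2n-1$. For any dyadic $\ell_0$, Lemma \ref{block} and \eqref{blocks} give
$$n(\OC_n-\OC_{2n})\le n^2\,\Pp(G_n^c)+M\sum_\ell\ell\,\E X_\ell\le o(1)+M\ell_0\,\E X+K/\ell_0 .$$
By Theorem \ref{main}, the left side tends to $C^{\U}/2>0$. Fixing $\ell_0$ large, we get $\E X\ge c_0$ for some $c_0>0$ and all large $n$. Summing over dyadic $n$ gives $\E A_N\ge c\log N$.

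Finally, for any $c_1>0$,
$$c_0\le\E X\le c_1\sqrt n\,\Pp(X>0)+n\,\Pp(X>c_1\sqrt n).$$
By \eqref{blocks}, a sufficiently small $c_1$ gives $\Pp(X>c_1\sqrt n)\ge c_0/(2n)$. Take $n=\lfloor N/2\rfloor$. \qed

\section{Proof of Theorem \ref{fixed}}\label{app:fixed}

Constants may now depend on $\w^*$. The log likelihood of any history of length $n$ is $n$-Lipschitz in $\w$, and the factors due to the policy do not involve $\w$. So for $E\in\F^n$ we have $\Pp_{\w}(E)\ge e^{-1}\Pp_{\w^*}(E)$ whenever $\|\w-\w^*\|\le1/n$. Integrating over this ball gives
\begin{equation}\label{transfer}
\Pp_{\w^*}(E)\le Kn^d\,\Pp(E)\qquad\text{for all }E\in\F^n .
\end{equation}
Negligible probabilities under $\Pp$ therefore remain negligible under $\Pp_{\w^*}$.

\paragraph{Parts (a) and (b).}
Use the notation of Appendix \ref{app:log}. Since $\E\Lambda_n^p\le\E W^p\le K$ for every $p$, the event $G_n\cap\{\Lambda_n\le n^{1/4}\}$ fails with negligible probability under $\Pp$. By \eqref{transfer}, the same holds under $\Pp_{\w^*}$. By Hoeffding's inequality, so does the event $\max_k|\hat\theta_k-\theta_k(\w^*)|\le n^{-1/4}$. When both events hold, Lemma \ref{block} gives
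$$\E_n\big(\theta_k-\theta_k(\w^*)\big)^2\le4n^{-1/2}\qquad\text{for all }k,$$
and no outcome changes any $D_e^n$ by more than $4n^{-1/2}$.

For large $n$ the recommendation is then a best alternative. If the best alternative is unique, no outcome can change the leader, so all KG values are zero. By the Borel--Cantelli lemma, these events hold for all large $n$ almost surely. Since the alternatives span $\mathbb{R}^d$, the vector $\w$ is a continuous function of $(\theta_1,\dots,\theta_M)$, so the posterior of $\w$ is consistent.

\paragraph{Part (c).}
Let $\mathcal{L}_n$ be the negative log posterior, and put
$$\bm\xi_n=\nabla\mathcal{L}_n(\w^*)=\bm\Sigma^{-1}(\w^*-\bm m)-\sum_{t<n}\big(y^{t+1}-\sigma((\w^*)^T\x^t)\big)\x^t .$$
Under $\Pp_{\w^*}$ the sum is a martingale with increments of norm at most $1$, so $\E_{\w^*}\|\bm\xi_n\|^2\le Kn$.

On $G_n$, the Hessian of the negative log likelihood has smallest eigenvalue at least $\mu n$ throughout the unit ball around $\w^*$, for some constant $\mu>0$. Along any ray from $\w^*$, the derivative of $\mathcal{L}_n$ at distance $r\le1$ is then at least $\mu nr-\|\bm\xi_n\|$. By convexity,
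\begin{equation}\label{mode}
\|\w^n-\w^*\|\le\frac{\|\bm\xi_n\|}{\mu n}\qquad\text{on }G_n\cap\{\|\bm\xi_n\|<\mu n\}.
\end{equation}
This event fails with negligible probability, by \eqref{transfer} and Azuma's inequality. When it fails, strong convexity of the prior term still gives $\|\w^n-\w^*\|\le\|\bm\Sigma\|\,\|\bm\xi_n\|\le Kn$. Taking expectations proves (c).

\paragraph{Part (d).}
By Theorem \ref{tail}, \eqref{transfer} and the Borel--Cantelli lemma, $A_n/n\to0$ almost surely. Each alternative is therefore measured with limiting frequency $1/M$. The predictable covariance of the martingale in $\bm\xi_n$, divided by $n$, thus tends to $\bm I(\w^*)$.

A martingale with bounded increments whose normalized predictable covariance converges in probability to a constant matrix is asymptotically normal with that covariance \cite[Chapter 3]{HH}. Hence $\bm\xi_n/\sqrt n$ converges in distribution to $\mathcal{N}(\bm0,\bm I(\w^*))$.

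By Azuma's inequality, $\bm\xi_n/n\to\bm0$ almost surely, so \eqref{mode} gives $\w^n\to\w^*$ almost surely. Let $\bm H_n$ be the average of $\nabla^2\mathcal{L}_n$ on the segment from $\w^*$ to $\w^n$. Then $\bm H_n/n\to\bm I(\w^*)$ and $\bm H_n(\w^n-\w^*)=-\bm\xi_n$. Slutsky's lemma gives the stated limit.

The proof of \eqref{mode} did not use the prior term. After deleting that term from $\mathcal{L}_n$ and $\bm\xi_n$, the same argument shows that almost surely the maximum likelihood estimator exists for all large $n$ and converges to $\w^*$, and that it has the same limit law. \qed

\end{document}
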